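# A Short Proof of the Kuhn–Tucker Theorem for Consumption with Intertemporal Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bank and Riedel characterized optimal consumption for Hindy–Huang–Kreps preferences in a complete market by a Kuhn–Tucker theorem. We prove it with one monotone limit and one test plan, after writing down the Lagrange multiplier explicitly. Felicity is concave, differentiable and strictly increasing, and the plan in question has finite expected utility. Necessity requires positive wealth and consumption weights which do not vanish identically; without these provisos it can fail. We also give self-contained proofs that a plan of finite price which tracks the minimal level of satisfaction is optimal, and that optimal plans exist when feasible utilities are uniformly integrable.

*AMS 2020 subject classification.* Primary 91G10; secondary 93E20

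*JEL subject classification.* C61, D15

*Key words and phrases.* Hindy–Huang–Kreps preferences, first order conditions, Lagrange multiplier, singular control

# Introduction

Consumption at one moment is a close substitute for consumption a moment later. To capture this, Hindy, Huang, and Kreps (1992) let an agent with cumulative consumption $C$ draw utility from a *level of satisfaction* $Y(C)$, which is a weighted sum of what has been consumed so far:

$$V(C)=\mathbb E\int_0^T u(t,Y(C)(t))\,dt .$$

Optimal plans may then involve gulps or singular consumption, and they cannot be found by maximizing at each date separately.

The central theorem of Bank and Riedel (2001), their Theorem 3.2, characterizes these plans in a complete market with state-price density $\psi$. A plan $C^*$ is optimal precisely when it exhausts the initial wealth $w$ and, for some constant $M>0$, its utility gradient satisfies $\nabla V(C^*)\le M\psi$, with equality whenever consumption takes place.

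The harder half is necessity, which Bank and Riedel obtain from two lemmas. The first shows that $C^*$ solves a linearized problem. It takes gradients at perturbed plans and passes to the limit twice, by Fatou's lemma and by dominated convergence with a specially constructed majorant. The second solves the linear problem for a rightcontinuous gradient. It defines $M$ as the essential supremum of $\sup_t\nabla V(C^*)(t)/\psi(t)$ and computes the value of the problem from a family of first passage times and a further limit.

This scheme is still in use. Li and Riedel (2024) follow it for recursive preferences and invoke the second lemma as it stands. Chiarolla, Ferrari, and Riedel (2013) adapt both steps to a resource constraint. Ferrari, Li, and Riedel (2020, Remark 4.4) discuss the scheme for nonlinear prices, where they prove sufficiency only. A different route is the duality theory of Bank and Kauppila (2017). It covers incomplete markets, but needs Inada and asymptotic elasticity conditions, envelope processes and a minimax theorem.

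Our proof starts from the observation that the conditions leave only one candidate for the multiplier,

$$M=\frac1w\,\mathbb E\int_0^T\nabla V(C^*)(t)\,dC^*(t).$$

We take this as the *definition* of $M$. It is the marginal utility which the optimal plan earns, on average, per unit of wealth. If the gradient ever exceeded $M\psi$, a single gulp would earn more, and a small move towards that gulp would improve on $C^*$. Thus $\nabla V(C^*)\le M\psi$, and the other two conditions follow from the definition of $M$ in one line.

There is no linear problem to solve, and the paths of the gradient need no regularity. Nor do we use the separation argument behind the abstract multiplier rule (Luenberger (1969), Chapter 8). The only limit is that of the monotone difference quotients of $u$, and it yields sufficiency as well.

The ingredients have precedents. Convex perturbations and gulps at stopping times occur in Bank and Riedel's proof. Monotonicity of difference quotients is classical (Rockafellar (1970), Theorem 23.1). For related variational arguments in singular control, see Steg (2012) and Chiarolla, Ferrari, and Riedel (2013). The formula for $M$ is the counterpart of the expression for the marginal value of wealth in Kramkov and Schachermayer (1999). The simplification comes from using it as the starting point.

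Section 1 sets up the model. Section 2.1 contains the whole proof of the Kuhn–Tucker theorem. The remaining sections are complements which treat the other two general theorems of Bank and Riedel: Section 2.2 concerns the minimal level of satisfaction, and Section 3 existence and uniqueness. There we also show that their uniqueness statement needs a qualification at the terminal date.

# 1 The Investor's Problem

Fix a horizon $0<T<\infty$ and a filtered probability space $(\Omega,\mathcal F_T,(\mathcal F_t),\mathbb P)$ with the usual conditions. The set $\mathcal X$ of consumption plans consists of the finite, adapted, nondecreasing, rightcontinuous processes $C$ with $C(0-)=0$.

**Convention** *Integrals over time intervals include the endpoints, and $0\cdot\infty=0$. Stopping times take values in $[0,T]\cup\{\infty\}$.*

Let $\gamma(t)\triangleq\exp(-\int_0^t r(s)\,ds)$ with $r$ bounded and progressively measurable. Let $\mathcal P$ be a nonempty set of probability measures equivalent to $\mathbb P$. Prices and the budget set for wealth $w\ge0$ are

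$$\Psi(C)\triangleq\sup_{\mathbb P^*\in\mathcal P}\mathbb E^*\int_0^T\gamma\,dC,\qquad \mathcal A(w)\triangleq\{C\in\mathcal X\mid\Psi(C)\le w\}. \tag{1}$$

The set $\mathcal A(w)$ is convex. Preferences are given by

$$Y(C)(t)\triangleq\eta(t)+\int_0^t\vartheta(t,s)\,dC(s),\qquad U(C)\triangleq\int_0^Tu(t,Y(C)(t))\,dt,\qquad V(C)\triangleq\mathbb EU(C).$$

Here $\eta$ and $\vartheta$ are deterministic, continuous and nonnegative. The felicity $u:[0,T]\times\mathbb R_+\to\mathbb R$ is continuous, and $u(t,\cdot)$ is increasing and concave. As $U(C)$ is bounded below by the constant $U(0)$, its expectation is well defined. The problem is

$$\max_{C\in\mathcal A(w)}V(C). \tag{2}$$

We use two textbook facts; see Dellacherie and Meyer (1975, 1980), VI.43 and IV.84.

*Optional projection.* Every measurable process $H$ with values in $[0,\infty]$ has an optional projection ${}^oH$, unique up to indistinguishability. It satisfies ${}^oH(S)=\mathbb E[H(S)\mid\mathcal F_S]$ for all stopping times $S\le T$.

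*Optional section.* If an optional set is not evanescent, there is a stopping time $\tau$ with $\mathbb P[\tau\le T]>0$ such that $(\omega,\tau(\omega))$ lies in the set whenever $\tau(\omega)\le T$.

For $C\in\mathcal X$ and the stopping times $\tau_x\triangleq\inf\{t\mid C(t)>x\}$, the change of variables formula for Stieltjes integrals reads

$$\int_0^TH\,dC=\int_0^\infty H(\tau_x)1_{\{\tau_x\le T\}}\,dx. \tag{3}$$

Taking expectations gives the familiar identity

$$\mathbb E\int_0^TH\,dC=\mathbb E\int_0^T{}^oH\,dC. \tag{4}$$

# 2 Optimal Plans in a Complete Market

Two assumptions are in force throughout this section.

**Assumption 1** *The set $\mathcal P$ has a single element $\mathbb P^*$.*

**Assumption 2** *Each $u(t,\cdot)$ is strictly increasing, and differentiable on $(0,\infty)$.*

We write $\partial_yu(t,0)$ for the right derivative at zero, which may be infinite. By concavity, $\partial_yu>0$ everywhere.

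The state-price density $\psi$ is the rightcontinuous version of $\gamma(t)\,\mathbb E[d\mathbb P^*/d\mathbb P\mid\mathcal F_t]$. By (4),

$$\Psi(C)=\mathbb E\int_0^T\psi\,dC .$$

## 2.1 The Kuhn–Tucker Conditions

The gradient $\nabla V(C)$ is defined as the optional projection of

$$t\mapsto\int_t^T\partial_yu(s,Y(C)(s))\,\vartheta(s,t)\,ds .$$

**Theorem 2.1** *Let $C^*\in\mathcal X$ have $V(C^*)<\infty$. Then $C^*$ solves (2) if, for some $M\in(0,\infty)$,*

*(i)* $\mathbb E\int_0^T\psi\,dC^*=w$,

*(ii) almost surely, $\nabla V(C^*)(t)\le M\psi(t)$ for all $t\in[0,T]$,*

*(iii) $\mathbb E\int_0^T\{\nabla V(C^*)-M\psi\}\,dC^*=0$, that is, $dC^*$ is almost surely carried by $\{\nabla V(C^*)=M\psi\}$.*

*Conversely, suppose that $w>0$ and that $\vartheta(s,t)>0$ for some $t<s$. If $C^*$ solves (2), then (i)–(iii) hold with*

$$M=\frac1w\,\mathbb E\int_0^T\nabla V(C^*)\,dC^*\in(0,\infty). \tag{5}$$

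PROOF: Put $Y^*\triangleq Y(C^*)$, $p(s)\triangleq\partial_yu(s,Y^*(s))$ and $\phi\triangleq\nabla V(C^*)$. For $C\in\mathcal X$, identity (4) and Tonelli's theorem give

$$G(C)\triangleq\mathbb E\int_0^T\phi\,dC=\mathbb E\int_0^Tp\,(Y(C)-\eta)\,ds .$$

By concavity, $p\,(Y^*-\eta)\le u(\cdot,Y^*)-u(\cdot,\eta)$. Hence $G(C^*)\le V(C^*)-V(0)<\infty$.

Again by concavity, as $\varepsilon$ decreases from $1$ to $0$, the quotients

$$\frac{u\big(\cdot,Y^*+\varepsilon(Y(C)-Y^*)\big)-u(\cdot,Y^*)}{\varepsilon}$$

increase to $p\,(Y(C)-\eta)-p\,(Y^*-\eta)$. This includes the points where $p=\infty$, since $Y^*=\eta=0$ there. At $\varepsilon=1$ the quotient is at least $u(\cdot,\eta)-u(\cdot,Y^*)$, which is $\mathbb P\otimes ds$-integrable. So monotone convergence yields

$$\frac{V(C^*+\varepsilon(C-C^*))-V(C^*)}{\varepsilon}\ \uparrow\ G(C)-G(C^*)\qquad(\varepsilon\downarrow0). \tag{6}$$

*Sufficiency.* By (i), $C^*$ is feasible. For $C\in\mathcal A(w)$, take $\varepsilon=1$ in (6) and use (i)–(iii):

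$$V(C)-V(C^*)\le G(C)-G(C^*)\le M\Psi(C)-Mw\le0 .$$

*Necessity.* Define $M\in[0,\infty)$ by $G(C^*)=Mw$. For $C\in\mathcal A(w)$, optimality makes the quotients in (6) nonpositive, so

$$G(C)\le Mw\qquad(C\in\mathcal A(w)). \tag{7}$$

Suppose (ii) fails. By optional section, there is a stopping time $\tau$ with $\phi(\tau)>M\psi(\tau)$ on $\{\tau\le T\}$, an event of positive probability. The gulp $1_{[\tau,T]}$ has price $\mathbb E^*[\gamma(\tau);\tau\le T]\in(0,\infty)$, so a positive multiple $C$ of it costs exactly $w$. But then $G(C)>M\Psi(C)=Mw$, contrary to (7). This proves (ii).

Since $p>0$ and $\vartheta$ is continuous, the hypothesis on $\vartheta$ provides a date $t$ with $\phi(t)>0$ almost surely. Thus (ii) forces $M>0$. Finally,

$$Mw=G(C^*)\le M\Psi(C^*)\le Mw .$$

Equality in the last step is (i), and equality in the step before is (iii). □

**Remark 2.2** *Theorem 2.1 covers Theorem 3.2 of Bank and Riedel (2001). They assume strict concavity and differentiability, which imply Assumption 2. They also assume that the feasible utilities are uniformly integrable, which gives $V(C^*)<\infty$ on either side of the equivalence.*

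*The two provisos for necessity are tacit in their statement, and neither can be dropped. If $\vartheta(s,t)=0$ for all $t<s$, then $\nabla V=0$, so (i) and (iii) give $Mw=0$. This is impossible for $w>0$. If $w=0$, the plan $0$ is optimal. For $\eta=\vartheta=1$ and $u(t,y)=\sqrt y$, its gradient is $(T-t)/2$, and this violates (ii) for every $M$ when $\psi$ is a geometric Brownian motion.*

**Remark 2.3** *The same proof works on the time interval $[0,\infty)$ if $\int_0^\infty|u(t,\eta(t))|\,dt<\infty$ and prices are given by a strictly positive rightcontinuous supermartingale $\psi$. Indeed, $u(t,y)$ is only evaluated at $y\ge\eta(t)$, and gulps have finite price by optional stopping. For $w>0$ and optimal plans of finite utility, the sufficient conditions in Bank and Riedel's infinite horizon Theorem 4.5 are therefore also necessary.*

## 2.2 Tracking the Minimal Level of Satisfaction

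We now deduce Bank and Riedel's structure theorem, their Theorem 3.13. As in their paper, the proof verifies the conditions above. Formula (3) allows us to check the last condition at first passage times only.

**Assumption 3** *There are a constant $\eta_0\ge0$ and a continuous function $\beta>0$ such that, with $b(t)\triangleq\exp\int_0^t\beta(s)\,ds$,*

$$\eta(t)=\frac{\eta_0}{b(t)},\qquad\vartheta(t,s)=\frac{\beta(s)b(s)}{b(t)}\qquad(s\le t).$$

Let $L$ be a progressively measurable process with upper-rightcontinuous paths and $L(T)=0$. Put

$$R(s,t)\triangleq\sup_{s\le v\le t}L(v)b(v),\qquad A(t)\triangleq\eta_0\vee R(0,t),\qquad A(0-)\triangleq\eta_0 .$$

A plan $C\in\mathcal X$ *tracks* $L$ if $Y(C)=A/b$. Since $b(t)Y(C)(t)=\eta_0+\int_0^t\beta b\,dC$, this means $dC=dA/(\beta b)$. It is the plan which Bank and Riedel denote by $C^L$.

**Theorem 2.4** *Under Assumptions 1–3, let $M>0$ and suppose that $L$ satisfies the minimal level equation*

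$$\mathbb E\left[\int_S^T\partial_yu\Big(t,\frac{R(S,t)}{b(t)}\Big)\vartheta(t,S)\,dt\;\middle|\;\mathcal F_S\right]=M\psi(S) \tag{8}$$

*for every stopping time $S<T$. If $C$ tracks $L$ and $w\triangleq\Psi(C)$ is finite, then $C$ satisfies (i)–(iii) with multiplier $M$ and solves (2).*

PROOF: Let $\phi\triangleq\nabla V(C)$ and let $\tau$ be a stopping time. Taking $S=\tau\wedge t_0$ with $t_0\uparrow T$ shows that (8) holds at $\tau$ on $\{\tau<T\}$. On that event, $\phi(\tau)$ is the left side of (8) with $R(\tau,t)$ replaced by

$$A(t)=A(\tau-)\vee R(\tau,t). \tag{9}$$

As $\partial_yu$ is nonincreasing in $y$, we get $\phi(\tau)\le M\psi(\tau)$ there. Also $\phi(T)=0$, so (ii) follows by optional section.

Now take $\tau=\tau_x$. For $t>\tau$ we have $C(t)>x\ge C(\tau-)$, and hence $A(t)>A(\tau-)$. By (9), $A(t)=R(\tau,t)$. Therefore $\phi(\tau_x)=M\psi(\tau_x)$ almost surely on $\{\tau_x<T\}$. Since $L(T)=0$, the measure $dC$ has no atom at $T$. Formula (3), applied to $(M\psi-\phi)1_{[0,T)}$, now gives (iii).

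Condition (i) is the definition of $w$. Optimality follows from Theorem 2.1 if $V(C)<\infty$, and is trivial otherwise. □

**Remark 2.5** *Solvability of (8) is a hypothesis here, as it is in Bank and Riedel's theorem (their Assumption 5). For existence results, see Bank and El Karoui (2004).*

# 3 Existence and Uniqueness in General Markets

We return to the setting of Section 1 and drop Assumptions 1–3. Bank and Riedel derive existence, their Theorem 2.3, from Kabanov's (1999) extension of Komlós' theorem. That result can be replaced by an elementary Cauchy estimate, a device we borrow from Lemma A1.1 of Delbaen and Schachermayer (1994). The passage to the limit afterwards follows Bank and Riedel.

**Theorem 3.1** *Suppose that $(U(C),\,C\in\mathcal A(w))$ is uniformly integrable.*

*(a) Problem (2) has a solution.*

*(b) If each $u(t,\cdot)$ is strictly concave and $C\mapsto Y(C)$ is injective, then all solutions agree on $[0,T)$. They agree on $[0,T]$ if, in addition, the supremum in (1) is attained for every feasible plan, as it is in a complete market.*

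PROOF: (a) Let $v<\infty$ be the value of (2). The sets

$$\mathcal K_n\triangleq\{C\in\mathcal A(w)\mid V(C)\ge v-1/n\}$$

are nonempty, convex and decreasing. Let $D\subset[0,T]$ be countable and dense with $T\in D$, and let $\mu$ be a probability on $D$ which charges every point. Put $J(C)\triangleq\mathbb E\int e^{-C}d\mu$. The numbers $j_n\triangleq\inf_{\mathcal K_n}J$ increase to some $j\le1$.

Choose $C^n\in\mathcal K_n$ with $J(C^n)\le j_n+1/n$. For $m\ge n$,

$$\mathbb E\int\big(e^{-C^n/2}-e^{-C^m/2}\big)^2d\mu=J(C^n)+J(C^m)-2J\Big(\frac{C^n+C^m}2\Big)\le j-j_n+\frac2n .$$

So $(e^{-C^n/2})$ is Cauchy in $L^2(\mathbb P\otimes\mu)$. Along a subsequence, almost surely $C^n(t)\to c(t)\in[0,\infty]$ for all $t\in D$. As $r$ is bounded, so is the sequence $\mathbb E^*C^n(T)$ for any $\mathbb P^*\in\mathcal P$. By Fatou's lemma, $c(T)<\infty$ almost surely.

Set $C^*(T)\triangleq c(T)$ and $C^*(t)\triangleq\inf\{c(s)\mid s\in D,\ s>t\}$ for $t<T$. By the usual conditions, $C^*\in\mathcal X$. By monotonicity, $C^n(t)\to C^*(t)$ at $T$ and wherever $dC^*$ has no atom. Thus $dC^n\to dC^*$ weakly, almost surely.

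In particular $\int\gamma\,dC^n\to\int\gamma\,dC^*$, and Fatou's lemma under each $\mathbb P^*$ gives $C^*\in\mathcal A(w)$. Moreover, the $Y(C^n)$ are pathwise uniformly bounded and converge to $Y(C^*)$ off the atoms of $dC^*$. Hence $U(C^n)\to U(C^*)$ almost surely, and uniform integrability gives $V(C^*)=v$.

(b) Let $C$ and $C'$ be solutions. Their average is feasible, so strict concavity forces $Y(C)=Y(C')$ almost everywhere. By rightcontinuity, the levels agree on $[0,T)$.

Injectivity implies $\vartheta(T,T)>0$, since otherwise a gulp at $T$ would leave $Y$ unchanged. We can therefore add nonnegative random gulps at $T$ to $C$ and $C'$ so that the levels agree at $T$ too. Injectivity now shows that $C=C'$ on $[0,T)$.

Let $C^\circ$ be $C$ without its gulp at $T$. It is also a solution. We have $\Psi(C^\circ)=w$, since otherwise a small additional gulp at time $0$ would give a solution which differs from $C$ on $[0,T)$. If $\mathbb P^*$ attains the supremum for $C^\circ$, then

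$$w\ge\Psi(C)\ge w+\mathbb E^*[\gamma(T)\Delta C(T)] .$$

So $\Delta C(T)=0$, and likewise $\Delta C'(T)=0$. □

Bank and Riedel state uniqueness on all of $[0,T]$ for arbitrary $\mathcal P$. In that generality a final gulp may be free of charge, and the qualification in (b) is needed.

**Example 3.2** Let $T=2$, $r=\eta=0$, $w=1/3$ and $u(t,y)=\log(1+y)$. Let $\vartheta(t,s)=g(s)\triangleq1\wedge e^{2(s-1)}$. The space $\Omega$ has four points and carries independent events $B_1,B_2$ of probability $1/2$, with $B_i$ revealed at time $i$. Take $\mathcal P=\{\mathbb Q_\varepsilon\mid0<\varepsilon<1/3\}$, where under $\mathbb Q_\varepsilon$ the two events are independent with probabilities $1/3-\varepsilon$ and $\varepsilon$. Feasible plans are uniformly bounded, and $Y$ is injective because $dC=dY(C)/g$.

Consider $C^\circ\triangleq1_{B_1}1_{[1,2]}$. Its gradient is

$$\nabla V(C^\circ)(t)=\begin{cases}g(t)\,(7/4-t)&\text{for }t<1,\\ (2-t)/(1+1_{B_1})&\text{for }t\ge1.\end{cases}$$

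Let $\mathbb Q$ have density $2/3$ on $B_1$ and $4/3$ elsewhere. In the complete market given by $\mathbb Q$, the plan $C^\circ$ satisfies (i)–(iii) with $M=3/4$, so it is optimal there.

Now take any plan which is feasible for $\mathcal P$, and remove its final gulp. This leaves its utility unchanged. What remains depends on $B_1$ alone, so its $\mathbb Q$-price is the limit of its $\mathbb Q_\varepsilon$-prices as $\varepsilon\downarrow0$, and is at most $1/3$. Hence no feasible plan does better than $C^\circ$.

Under $\mathbb Q_\varepsilon$, the plans $C^\circ$ and $C^\circ+1_{B_2}1_{\{2\}}$ cost $1/3-\varepsilon$ and $1/3$. Both are feasible and they have the same utility, so both solve (2).
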